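# Finding True Local Minima in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for escaping saddle points certify a small gradient and an almost positive semidefinite Hessian. Such a point can be far from every local minimum. General polynomial guarantees for reaching a local minimum assume a strict-saddle landscape, and the worst case is intractable. We show that a small random linear term in the objective removes this obstruction. For every smooth nonconvex function with mild growth at infinity, our algorithm reaches the strongly convex basin of a true local minimizer of the perturbed function in polynomial time, and then converges linearly. The algorithm is gradient descent with a linear term that follows a random path ending at its actual value. The curvature it guarantees is optimal up to a constant. The same framework finds exact local optima of combinatorial local search problems with linear costs in smoothed polynomial time, including local max-cut on arbitrary graphs and pure Nash equilibria of congestion games.

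## 1 Introduction

Consider the minimization of an average of smooth, possibly nonconvex, functions:

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

Since global minimization is out of reach, the natural goal is a local minimum. What algorithms actually guarantee is an $(\epsilon,\gamma)$-second-order critical point, meaning $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\gamma I$. Reddi et al. [1] reach such a point by alternating a gradient subroutine with a Hessian subroutine, and Agarwal et al. [2] by accelerating cubic regularization [3].

This guarantee is weaker than its usual name, "approximate local minimum", suggests. As [1] warns, it does not place $x$ near a local minimizer, in distance or in value. Nor can one simply take the tolerances to be exponentially small, because the cost is polynomial in $1/\epsilon$ and $1/\gamma$. The standard remedy is to assume the *strict-saddle property* [4], which states that every approximate second-order critical point is close to a well-conditioned local minimizer. The property has to be proved separately for each model, and it fails for many.

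Some assumption is unavoidable. Testing local minimality is co-NP-hard [5], and computing critical points to high precision is PLS-complete [6, 7]. We ask whether the assumption can be only that the instance contains a little noise, as in the smoothed analysis of Spielman and Teng [8]. We let an adversary choose $f$, and randomize only its linear term:

$$f_\xi(x)=f(x)-\langle\xi,x\rangle,\qquad \xi\sim\mathcal N(0,\sigma^2I).$$

We call $\xi$ the *tilt*. By Sard's theorem, all stationary points of $f_\xi$ are almost surely nondegenerate. This gives no polynomial bound: $f_\xi$ can have exponentially flat plateaus for almost every small $\xi$ (Proposition 2).

Our solution is to let the tilt move. We sample a random path with steps of size $\eta$ that ends at the given $\xi$, and run a descent method while the tilt follows the path. The path is nearly a martingale, so each step raises the expected objective value by only $O(\eta^2)$. At a degenerate point, descent recovers far more than that, because fresh noise creates a slope along a flat direction. Since the expected objective value is bounded below, the iterate can be at a degenerate point only a small fraction of the time.

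**Main Contributions:** Let $L$ and $M$ be the Lipschitz constants of the gradient and the Hessian, and let $\Delta$ be the expected optimality gap defined in (2).

1. With probability $1-\delta$, we find a point within distance $\epsilon$ of a true local minimizer of $f_\xi$. For small $\sigma$, the number of gradient evaluations is
$$O\!\left(\frac{LM^2\Delta^5}{\delta^5\sigma^8}+\frac{L\Delta}{\delta\sigma^2}\log\frac1\epsilon\right).$$
Nothing is assumed about the saddle points, and the dimension enters only through $\Delta$ (Theorem 2).
2. The Hessian at this minimizer has smallest eigenvalue $\Omega(\delta\sigma^2/\Delta)$. No algorithm can guarantee more (Proposition 3).
3. For $\gamma$ below this threshold, we guarantee $\nabla^2f\succeq+\gamma I$ with the dependence on $n$ and $\gamma$ that [2] needs for $\nabla^2f\succeq-\gamma I$ (Theorem 3).
4. Every local search problem whose cost is linear in polynomially bounded integer features, and whose best neighbor can be computed efficiently, is solvable exactly in smoothed polynomial time (Theorem 4).

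The running times remain polynomial when the noise is not Gaussian and the algorithm sees only the perturbed instance.

**Related Work.** The complexity of *approximate* criticality is now largely understood. The rate $\epsilon^{-7/4}$ is optimal for deterministic [9] and randomized [10] gradient methods, and near-optimal bounds for finite sums appear in [11]. Randomly initialized gradient descent avoids strict saddles [12], but can take exponential time to do so [13]. Third-order critical points can be found efficiently, while the fourth-order problem is NP-hard [14]. General polynomial guarantees for reaching actual minimizers rely on quantitative strict-saddle or Morse assumptions [4, 15, 16].

Generic tilts are a classical source of nondegeneracy [17], but quantitative forms of Sard's theorem [18] lose factors exponential in $d$. Polynomial smoothed guarantees are known for special landscapes, such as low-rank semidefinite programs [19]. Random tilts have also been used to find stationary points of stochastic convex problems [20]. We know of no earlier polynomial smoothed bound for local minimization of general smooth functions.

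For discrete problems, research has concentrated on the standard improvement dynamics. For local max-cut with $N$ vertices, these take smoothed polynomial time on complete graphs [21]. On general graphs the best bound we know is $N^{O(\sqrt{\log N})}$ [22, 23], and with three flips per move there are superpolynomially long improving sequences [24]. Polynomial bounds for coordination and congestion games cover restricted classes [25, 26]. These works allow arbitrary bounded noise densities. We use a different algorithm and a somewhat narrower noise model, which includes Gaussian and uniform noise, and we need no assumption on the graph or the game.

Our proofs use several existing ideas. Devroye, Lugosi and Neu [27] observed that the *global* leader under a random-walk perturbation rarely changes. Lemma 4 is a form of the isolation argument [28, 29]. Lemma 2 uses the "improve or localize" principle of [30]. Huang and Sellke [31] use paths of correlated Gaussian objectives for the opposite purpose, to give evidence that local optima with a *constant* stability margin are hard to find in spin glasses.

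## 2 Background & Problem Setup

As in [1], each $f_i$ is twice differentiable with $L$-Lipschitz gradient, and $\nabla^2f$ is $M$-Lipschitz in operator norm. An incremental first-order oracle (IFO) call returns $(f_i(x),\nabla f_i(x))$. An incremental second-order oracle (ISO) call returns $\nabla^2f_i(x)v$. Arithmetic and Gaussian sampling are exact. The starting point is $x^0=0$.

A tilt does not change the Hessian, but it does change the optimality gap. Define

$$S(\zeta)=f(x^0)-\inf_xf_\zeta(x),\qquad\text{and assume}\qquad \mathbb E\,S(2\xi)\le\Delta\quad\text{for }\xi\sim\mathcal N(0,\sigma^2I).\tag{2}$$

Some growth condition is necessary, since a tilted constant function has no local minimum. For example, if

$$f(x)\ge f(0)-\Delta_0+\tfrac\lambda2\|x\|^2\quad\text{for all }x,\tag{3}$$

then $S(\zeta)\le\Delta_0+\|\zeta\|^2/(2\lambda)$, and (2) holds with $\Delta=\Delta_0+2d\sigma^2/\lambda$. Any loss that is bounded below satisfies (3) once weight decay is added. Centering the weight decay at a Gaussian random point produces exactly a Gaussian tilt.

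Our target is the following.

**Definition 1.** A point $x$ is a *$\gamma$-basin point* of $f_\xi$ if $\nabla^2f(x)\succeq\gamma I$ and $f_\xi$ has a stationary point $x^*$ with $\|x^*-x\|\le\gamma/(4M)$.

**Lemma 1.** *Let $\gamma>0$ and $r=\gamma/M$.*

*(a) If $x$ is a $\gamma$-basin point of $f_\xi$, then $x^*$ is a strict local minimizer with $\nabla^2f(x^*)\succeq\frac\gamma2I$. After $j$ steps of gradient descent on $f_\xi$ from $x$ with step size $1/L$, the distance to $x^*$ is at most $(1-\frac\gamma{2L})^j\,r/4$.*

*(b) Suppose $\nabla^2f(x)\succeq\gamma I$, and some $y$ satisfies $\|y-x\|\le r/8$ and $\|\nabla f_\xi(y)\|\le\gamma r/16$. Then $x$ is a $\gamma$-basin point of $f_\xi$.*

When the noise comes from the data, the algorithm cannot separate it from the rest of the objective. We treat this case for a broad class of distributions.

**Definition 2.** A random vector $\omega\in\mathbb R^d$ is *$\phi$-regular* if, for every $a\in\mathbb R^d$, the total variation distance between $\omega$ and $\omega+a$ is at most $\phi\|a\|_1$.

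A unimodal density $p\le\phi$ on $\mathbb R$ has variation at most $2\phi$, so $\frac12\int|p(t+a)-p(t)|\,dt\le\phi|a|$. Hence a vector of independent coordinates with such densities is $\phi$-regular, whatever their centers. Adding an independent vector preserves regularity. In particular, every Gaussian with covariance at least $\phi^{-2}I$ is $\phi$-regular.

## 3 Generic Framework

The framework uses only the fact that the objective is affine in the tilt. In this section $\mathcal X$ is an arbitrary state space, $x^0\in\mathcal X$, and $\Phi:\mathcal X\to\mathbb R^d$ is a feature map with $\Phi(x^0)=0$. We set

$$f_\xi(x)=f(x)-\langle\xi,\Phi(x)\rangle$$

and assume (2). For each $\xi$, a set $\mathrm{Sol}(\xi)\subseteq\mathcal X$ contains the acceptable solutions for $f_\xi$. In problem (1), $\Phi(x)=x$ and $\mathrm{Sol}(\xi)$ is the set of $\gamma$-basin points.

> **Algorithm 1: Moving tilt**
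>
> **Input:** $f$, $x^0$, the tilt $\xi$, its scale $\sigma$, a step $\eta\in(0,\sigma]$ and a horizon $T$. Let $\rho=\sqrt{1-\eta^2/\sigma^2}$.
>
> 1. Draw $k$ uniformly from $\{1,\dots,T\}$ and set $\xi^k=\xi$.
> 2. For $t=k,\dots,1$, set $\xi^{t-1}=\rho\,\xi^t+\eta h^t$ with a fresh $h^t\sim\mathcal N(0,I)$.
> 3. For $t=1,\dots,k-1$, compute $y^t=\mathrm{Descent}(x^{t-1},\xi^t)$. Set $x^t=y^t$ if $f_{\xi^t}(y^t)\le f(x^0)$, and $x^t=x^0$ otherwise.
> 4. **Output** $x^{k-1}$.

The subroutine may be randomized. We call it an *$(\eta,\theta,\beta)$-descent* if $y=\mathrm{Descent}(x,\xi)$ satisfies two conditions.

- **D.1** $f_\xi(y)\le f_\xi(x)$ always.
- **D.2** For every fixed $x\in\mathcal X$ and $\zeta\in\mathbb R^d$, if $\xi\sim\mathcal N(\zeta,\eta^2I)$, then
$$\mathbb E[f_\xi(x)-f_\xi(y)]\ge\theta\,\big(\mathbb P[x\notin\mathrm{Sol}(\xi)]-\beta\big).$$

In D.2 the point is fixed *before* the noise is drawn. The condition therefore concerns one point at a time, and no union bound over the landscape is needed.

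### Convergence Analysis

**Theorem 1.** *Let $\xi\sim\mathcal N(0,\sigma^2I)$, assume (2), and run Algorithm 1 with an $(\eta,\theta,\beta)$-descent. Its output $\hat x$ satisfies*

$$\mathbb P[\hat x\notin\mathrm{Sol}(\xi)]\le\beta+\frac\Delta\theta\left(\frac1T+\frac{\eta^2}{\sigma^2}\right),\tag{4}$$

*where the probability is over $\xi$ and the algorithm.*

The proof is in Appendix A. The term $\Delta/(\theta T)$ is the usual count of descent steps, as in [1, Theorem 1]. The last term is the price of moving the tilt. It is small whenever the guaranteed decrease $\theta$ is much larger than $\eta^2\Delta/\sigma^2$.

Algorithm 1 uses $f$ and $\xi$ separately. If it is given only a perturbed objective $f_\omega$, it can make up such a decomposition itself.

**Corollary 1.** *Let $\omega$ be $\phi$-regular. Draw an independent $\xi\sim\mathcal N(0,\sigma^2I)$, and run Algorithm 1 with base function $f_\omega+\langle\xi,\Phi\rangle$ and tilt $\xi$. This requires access only to $f_\omega$. If $\mathbb E\,S(\omega+2\xi)\le\Delta$, then*

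$$\mathbb P[\hat x\notin\mathrm{Sol}(\omega)]\le\phi d\sigma+\beta+\frac\Delta\theta\left(\frac1T+\frac{\eta^2}{\sigma^2}\right).$$

## 4 Concrete Instantiations

We give three subroutines that satisfy D.1 and D.2. For the first two, $\mathrm{Sol}(\xi)$ is the set of $\gamma$-basin points of $f_\xi$, and

$$r=\frac\gamma M,\qquad\eta=\frac{\gamma r}4,\qquad\theta=\frac{\gamma r^2}{2048}.\tag{5}$$

### 4.1 Gradient descent

**Lemma 2.** *Let $0<\gamma\le L$. Taking $\lceil L/(2\gamma)\rceil$ gradient steps on $f_\xi$ with step size $1/L$ is an $(\eta,\theta,0)$-descent for the parameters (5).*

The proof is in Appendix C. It leads to our main result.

**Theorem 2.** *Let $f$ have $L$-Lipschitz gradient and $M$-Lipschitz Hessian, and assume (2). Let $\xi\sim\mathcal N(0,\sigma^2I)$, $\delta\in(0,1)$, and*

$$0<\gamma\le\min\left\{\frac{\delta\sigma^2}{256\,\Delta},\ \sqrt{M\sigma}\right\},\qquad T=\left\lceil\frac{4096\,\Delta M^2}{\delta\gamma^3}\right\rceil.$$

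*With probability at least $1-\delta$, Algorithm 1 with the subroutine of Lemma 2 outputs a $\gamma$-basin point of $f_\xi$. On this event, continuing with gradient descent on $f_\xi$ reaches distance $\epsilon$ from a local minimizer $x^*$ with $\nabla^2f(x^*)\succeq\frac\gamma2I$. The total number of evaluations of $f$ and $\nabla f$ is*

$$O\!\left(\frac{L\Delta M^2}{\delta\gamma^4}+\frac L\gamma\log\Big(2+\frac\gamma{M\epsilon}\Big)\right).$$

*Proof.* One gradient step from the origin shows that $S(2\xi)\ge\|\nabla f(0)-2\xi\|^2/(2L)$. Hence $\Delta\ge2\sigma^2/L$, which gives $\gamma\le L$. Also $\eta=\gamma^2/(4M)\le\sigma$. So Lemma 2 and Theorem 1 apply, and the failure probability is at most

$$\frac{2048\,\Delta M^2}{\gamma^3T}+\frac{128\,\gamma\Delta}{\sigma^2}\le\delta.\tag{6}$$

Each round costs $O(L/\gamma)$ evaluations. Lemma 1(a) bounds the cost of the final phase. ∎

The largest admissible $\gamma$ gives the bound stated in the introduction. For noise that the algorithm cannot observe, we obtain the following.

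**Corollary 2.** *Let $f$ satisfy (3), let $\omega$ be $\phi$-regular with $\mathbb E\|\omega\|^2\le s^2$, and let $\epsilon,\delta\in(0,1)$. Given these constants and an IFO for $f_\omega$, one can find, with probability at least $1-\delta$, a point within distance $\epsilon$ of a nondegenerate local minimizer of $f_\omega$. The number of IFO calls is*

$$n\cdot\mathrm{poly}(d,\phi,s,L,M,\Delta_0,1/\lambda,1/\delta)\cdot\log(2/\epsilon).$$

*Proof.* We may assume $\phi,L,M,\Delta_0\ge1$. Apply Corollary 1 with $\sigma=\delta/(2\phi d)$ and $\Delta=\Delta_0+(s^2+4d\sigma^2)/(2\lambda)$. Take $\gamma=\delta\sigma^2/(512\Delta)$ and $T=\lceil8192\,\Delta M^2/(\delta\gamma^3)\rceil$. Then $\gamma\le L$ and $\eta\le\sigma$. Both $\phi d\sigma$ and the left side of (6) are at most $\delta/2$. Finish with Lemma 1(a). ∎

One example is least squares with a full-column-rank design, Gaussian noise in the responses, and any nonconvex penalty that is bounded below and has Lipschitz gradient and Hessian. There the noise enters as a regular tilt, so Corollary 2 finds a local minimizer of the training objective itself.

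### 4.2 Hessian descent

Hessian-vector products reduce the cost of a round. We use two known results on averages of matrices. Below, $\tilde O$ hides logarithms of $n$, $d$ and $L/\gamma$.

**Proposition 1** ([2, Section 2]; see also [32]). *Let $H=\frac1n\sum_iH_i$, where the $H_i$ are symmetric with $\|H_i\|\le L$, and let $0<\gamma\le L$. Each of the following can be done with probability at least $1/2$ using $\tilde O(n+n^{3/4}\sqrt{L/\gamma})$ products $H_iv$.*

*(a) Find a unit vector $v$ with $\langle v,Hv\rangle\le\lambda_{\min}(H)+\gamma$.*

*(b) If $H\succeq\gamma I$, given $b$, find $s$ with $\|Hs-b\|\le\frac1{64}\sqrt{\gamma/L}\,\|b\|$.*

Algorithm 2 combines a clipped Newton step with the eigenvector step of [1]. Here the eigenvector step has a fixed length, and it is useful even when the smallest eigenvalue is positive.

> **Algorithm 2: Hessian descent$(x,\xi)$**
>
> 1. Let $H=\nabla^2f(x)$ and $G=\nabla f_\xi(x)$.
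> 2. Compute $v$ by Proposition 1(a). This step does not use $\xi$.
> 3. Run the method of Proposition 1(b) with $b=-G$, stopping at its budget, to obtain $s$. Let $p$ be the projection of $s$ onto the ball of radius $r/8$ about the origin.
> 4. **Output** the point with the least value of $f_\xi$ among $x$, $\ x\pm\frac r{16}v$, $\ x-G/L$ and $x+p$.

**Lemma 3.** *For $0<\gamma\le L$, Algorithm 2 is an $(\eta,\theta,0)$-descent for the parameters (5).*

The proof is in Appendix D. Since the parameters are unchanged, (6) holds again and gives the next result.

**Theorem 3.** *In the setting of Theorem 2, for the finite sum (1), Algorithm 1 with Algorithm 2 outputs a $\gamma$-basin point of $f_\xi$ with probability at least $1-\delta$. The number of IFO and ISO calls is*

$$\tilde O\!\left(\Big(1+\frac{\Delta M^2}{\delta\gamma^3}\Big)\Big(n+n^{3/4}\sqrt{L/\gamma}\Big)\right).$$

For fixed $\delta$, $\Delta$, $L$ and $M$, this is $\tilde O(n\gamma^{-3}+n^{3/4}\gamma^{-7/2})$. That is the rate of [2] for a $(\gamma^2/M,\gamma)$-second-order critical point.

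### 4.3 Local search

Now let $\mathcal X$ be finite, and give each $x$ a set of neighbors. The cost of $x$ is $\langle w,\Phi(x)\rangle$, where $\Phi:\mathcal X\to\{-K,\dots,K\}^d$, $K\ge1$ and $\Phi(x^0)=0$. A *local optimum* is a state with no cheaper neighbor. In the notation of Section 3, $f=0$ and the tilt is $-w$. The set $\mathrm{Sol}(\xi)$ consists of the local optima of $f_\xi$.

A *best-improvement step* moves to a cheapest neighbor if that lowers the cost, and otherwise stays in place. We assume this step can be performed for any real weight vector.

**Lemma 4.** *For all $\eta,\theta>0$, one best-improvement step is an $(\eta,\theta,d\theta/\eta)$-descent.*

The proof is in Appendix E.

**Theorem 4.** *Let $w$ be $\phi$-regular, with $\phi\ge1$ and $\mathbb E\|w\|_1\le d$. Given $w$, $\phi$ and $\delta\in(0,1)$, but not the distribution of $w$, the procedure of Corollary 1 finds an exact local optimum with probability at least $1-\delta$. It uses $O(K^2d^6\phi^2/\delta^6)$ best-improvement steps.*

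*Proof.* Set

$$\sigma=\frac\delta{4\phi d},\quad\Delta=2Kd,\quad\eta=\frac{\delta^2\sigma^2}{16d\Delta},\quad\theta=\frac{\delta\eta}{4d},\quad T=\left\lceil\frac{\sigma^2}{\eta^2}\right\rceil=\left\lceil\frac{2^{14}K^2d^6\phi^2}{\delta^6}\right\rceil.$$

Then $\eta\le\sigma$. Since $S(\zeta)\le K\|\zeta\|_1$, we have $\mathbb E\,S(-w+2\xi)\le Kd(1+2\sigma)\le\Delta$. By Corollary 1 and Lemma 4, the failure probability is at most

$$\frac\delta4+\frac\delta4+\frac{4d\Delta}{\delta\eta}\cdot\frac{2\eta^2}{\sigma^2}=\delta.\qquad∎$$

**Corollary 3.** *Suppose the numerical data are distributed as in Theorem 4. Each of the following can be computed with probability $1-\delta$ in time polynomial in the instance size, $\phi$ and $1/\delta$:*

1. *a cut of an arbitrary weighted graph that no move of at most $k$ vertices improves, for fixed $k$;*
2. *a $k$-opt traveling salesman tour, for fixed $k$;*
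3. *a pure Nash equilibrium of a congestion game with explicitly listed strategies and costs;*
4. *a pure Nash equilibrium of a network coordination game on an arbitrary graph.*

*Proof.* All four neighborhoods have polynomial size, and up to sign and translation the features are indicators. In items 1 and 2 they indicate the edges in the cut or the tour. In item 3 they indicate that a resource has load at least $j$, so the cost is Rosenthal's potential [33]. In item 4 they indicate the pair of actions played on an edge. In both games, local optima of the potential are exactly the pure equilibria. ∎

### 4.4 Practical Considerations

*Memory.* The path need not be stored. Given $\xi^k$, the vector $\xi^0$ is an explicit isotropic Gaussian, and so is $\xi^t$ given $(\xi^{t-1},\xi^k)$. The path can therefore be generated forward with $O(d)$ memory.

*Certification.* The output can be checked. This is immediate for local search. In the smooth case, $O(\frac L\gamma\log\frac{2L}\gamma)$ gradient steps from a $\gamma$-basin point give a point $y$ with $\nabla^2f(y)\succeq\frac\gamma2I$ and $\|\nabla f_\xi(y)\|\le\gamma^2/(64M)$. Both inequalities can be tested in polynomial time using the two oracles. By Lemma 1(b), they prove that $y$ is a $(\gamma/2)$-basin point.

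We may thus run Corollary 2 or Theorem 4 with $\delta=\frac12,\frac14,\dots$ until the check succeeds. The resulting algorithm is never wrong and halts almost surely. For every $\delta$, it halts within time polynomial in the parameters and $1/\delta$ with probability $1-\delta$. This is the notion of polynomial smoothed complexity used by Beier and Vöcking [29].

## 5 Examples

Two synthetic problems, constructed in Appendix F, complement Theorem 2. The first shows that the theorem does not follow from existing strict-saddle results, because a random tilt does not create a strict-saddle landscape with polynomial parameters.

**Proposition 2.** *For every $d\ge2$ there is a function $f$ with $L,M=O(1)$ that satisfies (3) with $\lambda=\frac12$ and $\Delta_0=O(d)$, and has the following property. For almost every $\xi\in[-1,1]^d$, the function $f_\xi$ has a $(2^{1-d},0)$-second-order critical point with no stationary point within distance $1$.*

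The second shows that the term $\gamma\Delta/\sigma^2$ in (6) is necessary, even with unlimited computation.

**Proposition 3.** *Let $\Delta,\sigma,\gamma>0$ with $\gamma\Delta\le\sigma^2$. There is a function $f:\mathbb R\to\mathbb R$ with bounded second and third derivatives that satisfies (2) and has the following property. With probability at least $\gamma\Delta/(8\sigma^2)$, the only stationary point of $f_\xi$ has second derivative exactly $\gamma$.*

## 6 Discussion

After a small random tilt, true local minima can be found in polynomial time, with no assumption on the saddle points. The landscape need not become benign, as Proposition 2 shows. It is enough that descent under a moving tilt spends little time in its degenerate parts. As always in smoothed analysis, the solution belongs to the perturbed instance.

Several questions remain. We do not claim that the exponents in our running times are optimal. The continuous results are unconstrained, and an extension to polytopes would have to control nearly active constraints. Theorem 4 does not cover all bounded densities. It also does not decide whether the unmodified flip dynamics for max-cut take smoothed polynomial time on general graphs.

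## References

[1] S. Reddi, M. Zaheer, S. Sra, B. Póczos, F. Bach, R. Salakhutdinov, A. Smola. A generic approach for escaping saddle points. arXiv:1709.01434, 2017.

[2] N. Agarwal, Z. Allen-Zhu, B. Bullins, E. Hazan, T. Ma. Finding approximate local minima faster than gradient descent. STOC, 2017.

[3] Y. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 2006.

[4] R. Ge, F. Huang, C. Jin, Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. COLT, 2015.

[5] K. Murty, S. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Math. Program.*, 1987.

[6] A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. COLT, 2023.

[7] A. Kontogiannis et al. The computational complexity of finding second-order stationary points. ICML, 2024.

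[8] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 2004.

[9] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

[10] H. Zhang et al. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.

[11] Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.

[12] J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. COLT, 2016.

[13] S. Du et al. Gradient descent can take exponential time to escape saddle points. NIPS, 2017.

[14] A. Anandkumar, R. Ge. Efficient approaches for escaping higher order saddle points in non-convex optimization. COLT, 2016.

[15] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.

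[16] R.-A. Dragomir, X. Jiang, B. Sun, N. Boumal. A practical randomized trust-region method to escape saddle points in high dimension. arXiv:2603.15494, 2026.

[17] D. Drusvyatskiy, A. Ioffe, A. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*, 2016.

[18] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, 1983.

[19] S. Bhojanapalli, N. Boumal, P. Jain, P. Netrapalli. Smoothed analysis for low-rank solutions to semidefinite programs in quadratic penalty form. COLT, 2018.

[20] F. Areces, J. Duchi, M. Sommers. Random tilts to find stationary points in stochastic convex optimization. arXiv:2609.17798, 2026.

[21] O. Angel, S. Bubeck, Y. Peres, F. Wei. Local max-cut in smoothed polynomial time. STOC, 2017.

[22] M. Etscheid, H. Röglin. Smoothed analysis of local search for the maximum-cut problem. *ACM Trans. Algorithms*, 2017.

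[23] X. Chen, C. Guo, E. Vlatakis-Gkaragkounis, M. Yannakakis, X. Zhang. Smoothed complexity of local max-cut and binary max-CSP. STOC, 2020.

[24] L. Michel, A. Scott. Superpolynomial smoothed complexity of 3-FLIP in local max-cut. Preprint, 2023.

[25] S. Boodaghians, R. Kulkarni, R. Mehta. Smoothed efficient algorithms and reductions for network coordination games. ITCS, 2020.

[26] Y. Giannakopoulos, A. Grosz, T. Melissourgos. On the smoothed complexity of combinatorial local search. ICALP, 2024.

[27] L. Devroye, G. Lugosi, G. Neu. Prediction by random-walk perturbation. COLT, 2013.

[28] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

[29] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.

[30] C. Jin, P. Netrapalli, M. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. COLT, 2018.

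[31] B. Huang, M. Sellke. Strong low degree hardness for stable local optima in spin glasses. Preprint, 2025.

[32] Z. Allen-Zhu. Katyusha X: practical momentum method for stochastic sum-of-nonconvex optimization. ICML, 2018.

[33] R. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *Int. J. Game Theory*, 1973.

# Appendix

## A Proof of Theorem 1 and Corollary 1

**Reversing time.** Consider the following forward process. Draw $\xi^0\sim\mathcal N(0,\sigma^2I)$. For $t=1,\dots,T$, set $\xi^t=\rho\xi^{t-1}+\eta g^t$ with a fresh $g^t\sim\mathcal N(0,I)$, and compute $y^t$ and $x^t$ by the rule in Step 3.

Fix $k$. Both in this process and in Algorithm 1, the sequence $(\xi^0,\dots,\xi^k)$ is centered Gaussian with $\mathrm{Cov}(\xi^s,\xi^t)=\sigma^2\rho^{|s-t|}I$. The iterates are computed from it in the same way. Therefore

$$\mathbb P[\hat x\notin\mathrm{Sol}(\xi)]=\frac1T\sum_{t=1}^Tp_t,\qquad p_t:=\mathbb P[x^{t-1}\notin\mathrm{Sol}(\xi^t)],\tag{7}$$

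where $p_t$ refers to the forward process. We work with that process from now on. Let $\mathcal F_t$ be its history through round $t$, and put

$$A_t=f(x^0)-f_{\xi^t}(x^t),\qquad D_t=f_{\xi^t}(x^{t-1})-f_{\xi^t}(x^t).$$

**Lower bound on the decrease.** Step 3 gives $f_{\xi^t}(x^t)=\min\{f_{\xi^t}(y^t),f(x^0)\}$, so $D_t\ge f_{\xi^t}(x^{t-1})-f_{\xi^t}(y^t)\ge0$ by D.1. Given $\mathcal F_{t-1}$, the point $x^{t-1}$ is fixed and $\xi^t\sim\mathcal N(\rho\xi^{t-1},\eta^2I)$. By D.2,

$$\mathbb E D_t\ge\theta(p_t-\beta).\tag{8}$$

**Upper bound on the decrease.** The function $S$ is a supremum of affine functions, so it is convex. Jensen's inequality gives $S(0)\le\Delta$. Then $S(\xi^t)\le\frac12(S(0)+S(2\xi^t))$ gives $\mathbb E S(\xi^t)\le\Delta$. By Step 3, $0\le A_t\le S(\xi^t)$. Hence $\mathbb E A_t\le\Delta$, and clearly $A_0=0$. Since $A_t\ge0$, we also have

$$\langle\xi^t,\Phi(x^t)\rangle=f_{\xi^t}(x^t)-f_{2\xi^t}(x^t)\le f(x^0)-f_{2\xi^t}(x^t)\le S(2\xi^t).\tag{9}$$

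The definitions give the identity

$$D_t=A_t-A_{t-1}+(1-\rho)\langle\xi^{t-1},\Phi(x^{t-1})\rangle-\eta\langle g^t,\Phi(x^{t-1})\rangle.$$

Given $\mathcal F_{t-1}$, the last term is a centered Gaussian. Using (9),

$$\mathbb E[D_t\mid\mathcal F_{t-1}]\le\mathbb E[A_t\mid\mathcal F_{t-1}]-A_{t-1}+(1-\rho)S(2\xi^{t-1}).$$

The right side is integrable, and $1-\rho\le1-\rho^2=\eta^2/\sigma^2$. Taking expectations and summing over $t$ yields

$$\sum_{t=1}^T\mathbb E D_t\le\Delta+T\,\frac{\eta^2}{\sigma^2}\,\Delta.\tag{10}$$

Combining (7), (8) and (10) proves (4). ∎

**Proof of Corollary 1.** For $c,z\in\mathbb R^d$, let $q(c,z)$ be the probability that Algorithm 1, with base function $f_c$ and tilt $z$, outputs a point outside $\mathrm{Sol}(c+z)$. The base function in the corollary is $f_{\omega-\xi}$, so its failure probability is $\mathbb E\,q(\omega-\xi,\xi)$. Conditioning on $\xi$ and using Definition 2,

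$$\mathbb E\,q(\omega-\xi,\xi)\le\mathbb E\,q(\omega,\xi)+\phi\,\mathbb E\|\xi\|_1\le\mathbb E\,q(\omega,\xi)+\phi d\sigma.$$

Conditions D.1 and D.2 hold for every base function $f_c$, because $\zeta$ is arbitrary in D.2. For fixed $\omega$, Theorem 1 therefore bounds $\mathbb E_\xi\,q(\omega,\xi)$ by the right side of (4), with $\mathbb E_\xi S(\omega+2\xi)$ in place of $\Delta$. That bound is affine in $\Delta$, so averaging over $\omega$ completes the proof. ∎

## B Proof of Lemma 1

(a) On the ball $B(x,r/2)$ we have $\frac\gamma2I\preceq\nabla^2f\preceq LI$. This ball contains $B(x^*,r/4)$, so $x^*$ is a strict local minimizer with the stated curvature. For $y\in B(x^*,r/4)$,

$$y-\tfrac1L\nabla f_\xi(y)-x^*=(I-\bar H/L)(y-x^*),$$

where $\bar H$ is the average Hessian on the segment from $x^*$ to $y$. Since $\|I-\bar H/L\|\le1-\gamma/(2L)$, the claim follows by induction.

(b) Let $z$ minimize $f_\xi$ on the closed ball $B(y,r/8)\subseteq B(x,r/4)$. On this ball $\nabla^2f\succeq\frac{3\gamma}4I$. Optimality of $z$ gives $\langle\nabla f_\xi(z),z-y\rangle\le0$, so

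$$\tfrac{3\gamma}4\|z-y\|^2\le\langle\nabla f_\xi(z)-\nabla f_\xi(y),z-y\rangle\le\tfrac{\gamma r}{16}\|z-y\|.$$

Thus $\|z-y\|\le r/12$. So $z$ is interior to the ball, and hence stationary. It lies within $r/4$ of $x$. ∎

## C Proof of Lemma 2

Let $m=\lceil L/(2\gamma)\rceil$. Since $\gamma\le L$, we have $L/(2\gamma)\le m\le L/\gamma$. Write $y_0=x$, $G_j=\nabla f_\xi(y_j)$ and $y_{j+1}=y_j-G_j/L$. By smoothness,

$$D:=f_\xi(x)-f_\xi(y_m)\ge\frac1{2L}\sum_{j<m}\|G_j\|^2,$$

which proves D.1.

Let $\mathcal E$ be the event $D\le\gamma r^2/1024=2\theta$, and let $P=\sum_{j<m}\|G_j\|/L$ be the length of the trajectory. On $\mathcal E$, the Cauchy–Schwarz inequality and the bounds on $m$ give

$$P^2\le\frac{2mD}L\le\frac{r^2}{512},\qquad\min_{j<m}\|G_j\|\le\sqrt{\frac{2LD}m}\le\frac{\gamma r}{16}.\tag{11}$$

Let $H=\nabla^2f(x)$ and $\mu=\lambda_{\min}(H)$. Neither depends on $\xi$.

**Case I: $\mu\ge\gamma$.** On $\mathcal E$, (11) and Lemma 1(b) show that $x$ is a $\gamma$-basin point. Hence $\mathbb E D\ge2\theta\,\mathbb P[x\notin\mathrm{Sol}(\xi)]$.

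**Case II: $\mu<\gamma$.** Fix a unit eigenvector $v$ of $H$ for $\mu$, and put $u_j=\langle v,G_j\rangle$. We have $G_{j+1}=(I-\bar H_j/L)G_j$, where $\bar H_j$ is the average Hessian on the segment from $y_j$ to $y_{j+1}$. Moreover $\|\bar H_j-H\|\le MP$. Therefore

$$u_{j+1}=a\,u_j+e_j,\qquad a=1-\frac\mu L>0,\qquad\sum_{j<m}|e_j|\le MP^2.$$

For $j<m$ we have $j<L/(2\gamma)$, so $a^j\ge(1-\gamma/L)^j\ge\frac12$. Solving the recursion backward gives

$$u_0=a^{-j}u_j-\sum_{i<j}a^{-(i+1)}e_i.$$

Choose $j<m$ to minimize $\|G_j\|$. On $\mathcal E$, (11) and $Mr=\gamma$ yield

$$|u_0|\le2\left(\frac{\gamma r}{16}+\frac{\gamma r}{512}\right)\le\frac{\gamma r}7.$$

But $u_0=\langle v,\nabla f(x)-\xi\rangle$ is Gaussian with standard deviation $\eta=\gamma r/4$. So

$$\mathbb P[\mathcal E]\le\frac{2\gamma r/7}{\eta\sqrt{2\pi}}=\frac8{7\sqrt{2\pi}}<\frac12,$$

and $\mathbb E D\ge\theta$.

In both cases D.2 holds with $\beta=0$. ∎

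## D Proof of Lemma 3

D.1 holds because $x$ is a candidate. Let $D\ge0$ be the decrease achieved. We use the Taylor bound

$$f_\xi(x+z)\le f_\xi(x)+\langle G,z\rangle+\tfrac12\langle z,Hz\rangle+\tfrac M6\|z\|^3.\tag{12}$$

**Case I: $\lambda_{\min}(H)\ge\gamma$.** Fix any $\xi$ with $x\notin\mathrm{Sol}(\xi)$. If $\|G\|^2\ge L\gamma r^2$, the gradient step gives $D\ge\gamma r^2/2$. Otherwise, with probability at least $\frac12$, the vector $s$ satisfies $\|Hs+G\|\le\gamma r/64$. Suppose this happens.

If $\|s\|\le r/8$, then

$$\|\nabla f_\xi(x+s)\|\le\frac{\gamma r}{64}+\frac M2\|s\|^2\le\frac{\gamma r}{16},$$

and Lemma 1(b) contradicts $x\notin\mathrm{Sol}(\xi)$. So $\|p\|=r/8$ and $s=cp$ for some $c>1$. Then

$$\langle G,p\rangle+\tfrac12\langle p,Hp\rangle=\langle Hs+G,p\rangle-\left(c-\tfrac12\right)\langle p,Hp\rangle\le\frac{\gamma r^2}{512}-\frac{\gamma r^2}{128}.$$

The cubic term in (12) equals $\gamma r^2/3072$, so $D\ge\gamma r^2/256$. Consequently $\mathbb E D\ge\frac{\gamma r^2}{512}\,\mathbb P[x\notin\mathrm{Sol}(\xi)]$.

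**Case II: $\lambda_{\min}(H)<\gamma$.** With probability at least $\frac12$ we have $\langle v,Hv\rangle\le2\gamma$. Condition on such a $v$. Since $v$ is independent of $\xi$, the variable $\langle G,v\rangle$ is Gaussian with standard deviation $\eta$. Whatever its mean,

$$\mathbb E|\langle G,v\rangle|\ge\eta\sqrt{2/\pi}\ge\gamma r/6.$$

Applying (12) to the better of $z=\pm\frac r{16}v$ gives

$$\mathbb E[D\mid v]\ge\gamma r^2\left(\frac1{96}-\frac1{256}-\frac1{24576}\right)\ge\frac{\gamma r^2}{256}.$$

Hence $\mathbb E D\ge\gamma r^2/512$.

Since $\gamma r^2/512\ge\theta$, D.2 holds in both cases with $\beta=0$. ∎

## E Proof of Lemma 4

D.1 is immediate. Fix $x$ and $\zeta$. The decrease is

$$D=\max\Big\{0,\ \max_y\langle\xi,\Phi(y)-\Phi(x)\rangle\Big\},$$

where $y$ ranges over the neighbors of $x$. Thus $x\notin\mathrm{Sol}(\xi)$ exactly when $D>0$.

For $i\in\{1,\dots,d\}$ and $s\in\{\pm1\}$, let $I_{i,s}$ be the inner maximum restricted to neighbors with $s(\Phi_i(y)-\Phi_i(x))\ge1$. We discard pairs $(i,s)$ with no such neighbor. The features are integers, so if $D>0$, then $D=I_{i,s}$ for some pair.

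Condition on all coordinates of $\xi$ except the $i$-th. As a function of $s\xi_i$, the quantity $I_{i,s}$ is a maximum of affine functions with slopes at least $1$. The event $0<I_{i,s}\le\theta$ therefore confines $\xi_i$ to an interval of length at most $\theta$. Its probability is at most $\theta/(\eta\sqrt{2\pi})$.

A union bound over at most $2d$ pairs gives $\mathbb P[0<D\le\theta]\le d\theta/\eta$. Finally,

$$\mathbb E D\ge\theta\,\mathbb P[D>\theta]\ge\theta\big(\mathbb P[D>0]-d\theta/\eta\big).\qquad∎$$

## F Proofs for the Examples

**Proof of Proposition 2.** Fix four $C^\infty$ functions on $\mathbb R$:

- $p$ vanishes on $[-1,1]$ and equals $t^2/2$ for $|t|\ge2$;
- $\chi$ has compact support and equals $t$ on $[-1,1]$;
- $q(b)=\frac12(|b|-3)^2$ for $|b|\ge1$;
- $\psi(b)=\mathrm{sign}(b)$ for $|b|\ge1$.

With $k=d-1$, define

$$f(t,b_1,\dots,b_k)=p(t)+\sum_{i=1}^kq(b_i)+\chi(t)\sum_{i=1}^k2^{-i}\psi(b_i).$$

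The first two terms are separable, and the weights in the third are summable. So the second and third derivatives of $f$ have operator norm $O(1)$. The third term is bounded, $f(0)=O(d)$, and $p(u),q(u)\ge u^2/4-O(1)$. This gives (3).

Let $\xi=(\xi_0,\dots,\xi_k)\in[-1,1]^d$, where $\xi_0$ is not a dyadic rational. The sums $\sum_i2^{-i}s_i$ with $s_i\in\{\pm1\}$ are exactly the odd multiples of $2^{-k}$ in $(-1,1)$. So we can choose signs for which $c=\sum_i2^{-i}s_i-\xi_0$ satisfies $0<|c|\le2^{-k}$.

Put $\bar b_i=3s_i+\xi_i$, so that $s_i\bar b_i\ge2$. On the unit ball around $(0,\bar b)$,

$$f_\xi(t,b)=\text{const}+c\,t+\tfrac12\|b-\bar b\|^2.$$

At the center, the gradient has norm $|c|\le2^{1-d}$ and the Hessian is positive semidefinite. Since $c\ne0$, the ball contains no stationary point. ∎

**Proof of Proposition 3.** Let $R=\Delta/(5\sigma)$ and $h_0(x)=\frac\sigma R(|x|-2R)_+^2$. Let $h$ be the convolution of $h_0$ with a smooth even probability density supported in $[-R,R]$. Then $h$ is convex, vanishes on $[-R,R]$, and has bounded second and third derivatives. By Jensen's inequality, $h\ge h_0$.

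Set $f(x)=\gamma x^2/2+h(x)$. Then

$$S(2\xi)\le\sup_x\{2\xi x-h_0(x)\}=4R|\xi|+R\xi^2/\sigma.$$

The expectation of the right side is at most $5R\sigma=\Delta$, so (2) holds.

The function $f_\xi$ is strictly convex. If $|\xi|\le\gamma R$, its stationary point is $\xi/\gamma$, where $f''=\gamma$. A standard Gaussian $g$ satisfies $\mathbb P[|g|\le u]\ge2u/3$ for $0\le u\le1$. Taking $u=\gamma R/\sigma=\gamma\Delta/(5\sigma^2)$ shows that this event has probability at least $2\gamma\Delta/(15\sigma^2)\ge\gamma\Delta/(8\sigma^2)$. ∎
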